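# A cubic law for compressed labeling

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressed labeling (CL) replaces a binary label vector $y$ by the signs of $m$ linear projections. The new labels are meant to determine $y$, and to be balanced and mutually independent over the data. We ask how far each goal can be met when the projections are fitted to the labels. Both answers are governed by $m^3$. First, any $K$ labelsets can be encoded without loss by $O(K^{1/3})$ projection signs, whatever the number of labels, and some families need $\Omega((K/\log K)^{1/3})$. Second, every label distribution of min-entropy at least $C2^m\log m/(\varepsilon^2m^3)$ has $m$ projection signs within total variation distance $\varepsilon$ of independent fair bits. For fixed $\varepsilon$, min-entropy of order $2^m/m^3$ is necessary for such a guarantee. Min-entropy $H$ therefore guarantees $\log H+(3+o(1))\log\log H$ balanced and independent compressed labels, and no more. Both constructions rest on one lemma, which splits many groups of binary vectors at once without any assumption of general position.

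**Keywords** Multi-label prediction · Label compression · Random projection · Separating hyperplanes · Radial isotropic position · Noise sensitivity

## 1 Introduction

Multi-label learning is often reduced to binary classification by recoding the labels. In compressed labeling (Zhou et al. 2012), the label matrix $Y\in\{0,1\}^{n\times k}$ is recoded as $Z=\operatorname{sign}(YA)$, where $A\in\mathbb R^{k\times m}$ is standard Gaussian. One classifier is trained for each column of $Z$, and the original labels are recovered from the predictions.

Zhou et al. prove that the new labels are independent for a fixed label vector and a random $A$. Training, however, uses one fixed $A$ and many label vectors, and the difference matters. If enough labels shared by all samples are appended to $Y$, then with high probability every column of $Z$ is constant. Fitting $A$ to the labels repairs this example. We ask what the best $A$ achieves in general.

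### 1.1 Two problems

A *labelset* is a nonzero vector in $\{0,1\}^k$. Logarithms are to base 2, $\operatorname{sign}(0)=1$, and $c,C$ denote positive absolute constants that may change from line to line.

**The problem of recovery** Call $A$ *lossless* on a family of labelsets if $y\mapsto\operatorname{sign}(yA)$ is injective on it. An unrestricted code for $K$ labelsets needs $\lceil\log K\rceil$ bits. How many columns does a lossless $A$ need?

**The problem of balance and independence** Let $y$ follow a distribution $\mu$ on labelsets. Its min-entropy is at least $H$ if $\mu(y)\le2^{-H}$ for all $y$. Call $A$ *$\varepsilon$-independent* if $\operatorname{sign}(yA)$ is within total variation distance $\varepsilon$ of the uniform distribution on $\{-1,1\}^m$. An unrestricted code can produce $H-O_\varepsilon(1)$ such bits (Håstad et al. 1999). How many can projection signs produce?

### 1.2 Previous works

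**Sign measurements** For labelsets of cardinality at most $s$, Gaussian projections are lossless with $O(\sqrt s\log K)$ columns. Bounds of this kind appear in one-bit compressed sensing (Jacques et al. 2013; Acharya et al. 2017) and for Boolean threshold encoders (Melkman et al. 2023). They grow with $s$. Independently of $s$, one can always keep $K-1$ of the original labels (Bondy 1972).

**Separating points** For $K$ points in general position in $\mathbb R^d$, about $K/d+\log d$ hyperplanes suffice, and $(K-1)/d$ may be needed (Boland and Urrutia 1995). Har-Peled and Jones (2020) treat random points. For real vectors, the worst case in terms of $K$ alone is thus linear. Labelsets are usually far from general position, so these upper bounds do not apply to them.

**Equipartitions** Balanced and independent bits are also a goal of similarity hashing (Weiss et al. 2008). For continuous measures, obtaining them from hyperplanes is the problem of Grünbaum (1960). Dimension $2^{m-1}$ suffices for $m$ hyperplanes, and dimension $(2^m-1)/m$ is necessary (Avis 1984; Ramos 1996). Blagojević et al. (2018) review these bounds, and Soberón (2026) shows that the lower bound is not always attained. A $j$-dimensional subspace has $\mu$-measure at most $2^{j-H}$, so min-entropy can stand in for dimension. Repeated ham-sandwich cuts then call for $H$ of order $2^m$.

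### 1.3 The proposed method

We solve both problems up to logarithmic factors. The worst-case lossless length lies between $c(K/\log K)^{1/3}$ and $CK^{1/3}$ (Theorems 1 and 3). For fixed $\varepsilon$, the min-entropy that guarantees $m$ independent labels lies between the orders $2^m/m^3$ and $2^m\log m/m^3$ (Theorems 2 and 4). None of these bounds depends on $k$. We are not aware of an earlier determination of either exponent.

The exponent 3 comes from balancing two ways of splitting $n$ groups of labelsets. If the groups have effective dimension $R$, a hyperplane can be aimed at about $R$ of them, a fraction $R/n$. On the other hand, distinct binary vectors in dimension $R$ make an angle of at least $R^{-1/2}$, so a random hyperplane separates about that fraction of all pairs. The larger of the two fractions is at least $n^{-1/3}$.

Section 2 makes this comparison rigorous. Section 3 derives the four theorems. Section 4 discusses their scope, and Sect. 5 concludes.

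## 2 Compressed labeling via fitted projections

This section constructs a random projection that separates many pairs inside prescribed groups, while leaving typical pairs of labelsets nearly uncorrelated.

### 2.1 Projection signs of label vectors

Let $\mathcal Y=\{0,1\}^k\setminus\{0\}$. A random vector $a\in\mathbb R^k$ defines two functions on $\mathcal Y^2$,

$$\rho(x,y)=\Pr\big(\operatorname{sign}\langle a,x\rangle\ne\operatorname{sign}\langle a,y\rangle\big),\qquad \kappa=1-2\rho .$$

Each $\rho$ is a pseudometric. There are finitely many sign patterns, so the set $\mathcal P$ of all such $\rho$ is a convex polytope.

Given an invertible matrix $B$, write $\hat y=By/\|By\|$. Taking $a=B^Tg$ with $g$ standard Gaussian gives (Goemans and Williamson 1995)

$$\rho_B(x,y)=\frac1\pi\angle(\hat x,\hat y),\qquad \kappa_B(x,y)=\frac2\pi\arcsin\langle\hat x,\hat y\rangle. \tag{1}$$

We write $\mathbb E_\mu$ for the expectation over independent $x,y\sim\mu$. For $r\ge0$, define the compact convex set

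$$\mathcal P_{\mu,r}=\{\rho\in\mathcal P:\ r\,\mathbb E_\mu\kappa\le1,\ \ r\,\mathbb E_\mu\kappa^2\le1\}.$$

We claim that

$$r\sum_y\mu(y)\hat y\hat y^T\preceq I\quad\Longrightarrow\quad\rho_B\in\mathcal P_{\mu,r}. \tag{2}$$

Indeed, for $r>0$ and $t=\langle\hat x,\hat y\rangle$, the hypothesis gives $\mathbb E_\mu t=\|\mathbb E\hat y\|^2\le1/r$ and $\mathbb E_\mu t^2\le1/r$. The power series of arcsine gives $|\kappa_B|\le|t|$ and $\kappa_B\le\frac2\pi t+(1-\frac2\pi)t^2$, and (2) follows.

We also use an elementary fact. For every $j$-dimensional affine subspace, restriction to some $j$ coordinates is injective on it. In particular, it contains at most $2^j$ binary vectors.

### 2.2 Whitening with a cap

The next lemma is a variant of radial isotropic position (Barthe 1998; Forster 2002) in which only a few directions are shrunk. Caps of a similar kind occur in the regularized Brascamp–Lieb inequalities of Bennett et al. (2008).

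**Lemma 1** (Capped whitening) *Let $\sigma$ be a finite measure on $\mathcal Y$ with $\sigma(V)<\dim V$ for every nonzero subspace $V$, and let $B_0$ be invertible. There are an invertible $B$ and a subspace $U$ with $\dim U\le\sigma(\mathcal Y)$ such that*

$$\sum_y\sigma(y)\hat y\hat y^T\preceq I,\qquad \operatorname{dist}(B_0v,U)\le\|Bv\|\le\|B_0v\|\quad\text{for all }v\in\mathbb R^k. \tag{3}$$

*Proof* Put $\tilde y=B_0y/\|B_0y\|$ and consider

$$\Phi(\Sigma)=\sum_y\sigma(y)\ln(\tilde y^T\Sigma\tilde y)-\ln\det\Sigma,\qquad0\prec\Sigma\preceq I.$$

We first show that $\Phi$ attains its minimum. Since $\mathcal Y$ is finite, there is $\tau\in(0,1)$ such that no $j+1$ linearly independent vectors $\tilde y$ lie within distance $\tau$ of a $j$-dimensional subspace. Hence there is $\eta>0$ such that, for all nonzero $V$,

$$\sigma\{y:\operatorname{dist}(\tilde y,V)\le\tau\}\le\dim V-\eta. \tag{4}$$

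Let the eigenvalues of $\Sigma$ be $e^{-t_1}\ge\dots\ge e^{-t_k}$, and put $t_0=0$. Let $V_j$ be the span of the last $k-j+1$ vectors of a corresponding orthonormal eigenbasis. If $j$ is the largest index with $\operatorname{dist}(\tilde y,V_j)\le\tau$, then $\tilde y^T\Sigma\tilde y\ge\tau^2e^{-t_j}$. Thus

$$\ln(\tilde y^T\Sigma\tilde y)\ge2\ln\tau-\sum_j(t_j-t_{j-1})\,\mathbf 1[\operatorname{dist}(\tilde y,V_j)\le\tau].$$

Also $-\ln\det\Sigma=\sum_j(t_j-t_{j-1})\dim V_j$. By (4), $\Phi(\Sigma)\ge\eta t_k+2\sigma(\mathcal Y)\ln\tau$. The sublevel sets are therefore compact.

Take a minimizer $\Sigma$, and set $B=\Sigma^{1/2}B_0$, $U=\operatorname{range}(I-\Sigma)$ and $M=\sum_y\sigma(y)\hat y\hat y^T$. For a unit vector $v$, the derivative of $\Phi(\Sigma^{1/2}(I+svv^T)\Sigma^{1/2})$ at $s=0$ is $v^TMv-1$. Small negative $s$ is feasible, so $M\preceq I$.

If $v$ is an eigenvector of $\Sigma$ with eigenvalue less than 1, small positive $s$ is feasible too, so $v^TMv=1$. Summing over an orthonormal eigenbasis of $U$ gives $\dim U\le\operatorname{tr}M=\sigma(\mathcal Y)$. Finally, $\Sigma\preceq I$ and $\Sigma$ is the identity on $U^\perp$, which gives the remaining inequalities. □

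### 2.3 Splitting many groups at once

**Lemma 2** (Cube-root splitting) *Let $\mu$ be a distribution on $\mathcal Y$, and let $r\ge0$ satisfy $r\mu(V)<\frac12\dim V$ for all nonzero subspaces $V$. Let $\ell>0$, $n\ge\ell^2$ and $T\ge1$ be real numbers with the following property.*

*($*$) For every $R\le32n$, every subspace $U\subseteq\mathbb R^R$ of dimension at most $r$, and every $u\in\{0,1\}^R$, at most $T$ points of $\{0,1\}^R$ are at distance less than $\ell$ from $U+\operatorname{span}(u)$.*

*Consider at most $n$ distributions $\mu_i$ on $\mathcal Y$, each with all atoms at most $1/(128T)$, and weights $p_i\ge0$ summing to 1. Then some $\rho\in\mathcal P_{\mu,r}$ satisfies*

$$\sum_ip_i\,\mathbb E_{\mu_i}\rho\ \ge\ \frac1{128\pi}\Big(\frac{\ell^2}n\Big)^{1/3}. \tag{5}$$

*Proof* Put $\theta=(\ell^2/n)^{1/3}\le1$. For a subspace $W$ and independent $x_1,\dots,x_4\sim\mu_i$, define

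$$q_i(W)=\Pr\big(x_4\in W+\operatorname{span}(x_1,x_2,x_3)\big),\qquad q(W)=\sum_ip_iq_i(W).$$

*Case 1: $q(W)\ge1/8$ for some $W$ of dimension $R\le32\theta n$.* We have $R\ge1$, because $q(\{0\})\le8/(128T)<1/8$. Choose a set $S$ of $R$ coordinates such that $v\mapsto v_S$ is injective on $W$. Let $B_0$ be diagonal, with entries 1 on $S$ and $k^{-1/2}$ elsewhere.

Apply Lemma 1 to $\sigma=r\mu$ and this $B_0$. By (2), $\rho_B\in\mathcal P_{\mu,r}$. Let $U_S$ be the restriction of $U$ to $S$, so that $\dim U_S\le r$. By (3),

$$\sin\angle(\hat x,\hat y)=\min_\lambda\frac{\|B(x-\lambda y)\|}{\|Bx\|}\ge\frac{\operatorname{dist}(x_S,\,U_S+\operatorname{span}(y_S))}{\sqrt{R+1}}. \tag{6}$$

Draw $i$ with probability $p_i$, and draw $x_1,x_2,x_3,x,y$ independently from $\mu_i$. Put $W'=W+\operatorname{span}(x_1,x_2,x_3)$. On $W'$, restriction to $S$ has fibers of dimension at most 3, each containing at most 8 binary vectors.

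Condition on everything except $x$. By ($*$), at most $8T$ labelsets $x\in W'$ make the last numerator in (6) smaller than $\ell$. They have total probability at most $1/16$. Since $\Pr(x\in W')\ge1/8$ overall, the numerator is at least $\ell$ with probability at least $1/16$. Using (1) and $R+1\le64\theta n$, we obtain

$$\sum_ip_i\mathbb E_{\mu_i}\rho_B\ge\frac{\ell}{128\pi\sqrt{\theta n}}=\frac\theta{128\pi}.$$

*Case 2: $q(W)<1/8$ whenever $\dim W\le32\theta n$.* Form a random set $J$ by including each index independently with probability $\theta$. For each $i\in J$, make four independent draws from $\mu_i$. Call a draw *free* if it is outside the span of all the other draws.

For $i\in J$, let $\sigma_i^J(y)$ be the expected number, given $J$, of free draws from group $i$ that equal $y$. Free draws are linearly independent. Hence

$$\sigma_i^J\le4\mu_i,\qquad\sum_{i\in J}\sigma_i^J(V)\le\dim V\quad\text{for every subspace }V. \tag{7}$$

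Let $W$ be the span of all draws, and let $W_i\subseteq W$ be the span of those from groups other than $i$. Since $\mathbb E\dim W\le4\theta n$, Markov's inequality gives $\mathbb Eq(W)\le\frac18+\frac18$. The subspace $W_i$ is independent of the event $i\in J$ and of the draws from group $i$. So, given $i\in J$, each of these draws fails to be free with probability $\mathbb Eq_i(W_i)\le\mathbb Eq_i(W)$. It follows that

$$\sum_ip_i\,\mathbb E\big[\sigma_i^J(\mathcal Y)\mid i\in J\big]\ge3. \tag{8}$$

For each $J$, apply Lemma 1 to $r\mu+\frac12\sum_{i\in J}\sigma_i^J$ with $B_0=I$. Its hypothesis holds by (7). By (2), the resulting pseudometric $\rho_J$ lies in $\mathcal P_{\mu,r}$. For $i\in J$ and any $y$, (3) and (7) give

$$4\sum_x\mu_i(x)\sin^2\angle(\hat x,\hat y)\ge\sum_x\sigma_i^J(x)\big(1-\langle\hat x,\hat y\rangle^2\big)\ge\sigma_i^J(\mathcal Y)-2.$$

Therefore $\mathbb E_{\mu_i}\rho_J\ge(\sigma_i^J(\mathcal Y)-2)/(4\pi)$ for $i\in J$. The average $\rho=\mathbb E_J\rho_J$ lies in $\mathcal P_{\mu,r}$ by convexity, and (8) gives $\sum_ip_i\mathbb E_{\mu_i}\rho\ge\theta/(4\pi)$. □

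We will use two choices of parameters.

**Lemma 3** *Property ($*$) holds in each of the following cases:*

1. *$r=0$, $\ell=1/2$ and $T=2$;*
2. *$r\ge1$ is an integer, $n\ge r$, $\ell=\sqrt r$ and $T=(18n/r)^{5r}$.*

*Proof* A binary $x\notin\{0,u\}$ either has a 1 outside the support of $u$, or has both a 0 and a 1 inside it. Its distance from $\operatorname{span}(u)$ is then at least $1/\sqrt2$. This proves the first case.

In the second case, suppose the points being counted shatter $j$ coordinates. Then every point of $\{0,1\}^j$ is at distance less than $\sqrt r$ from one subspace of dimension at most $r+1$. A uniform point of $\{0,1\}^j$ has covariance $I/4$, so its expected squared distance from that subspace is at least $(j-r-1)/4$. Thus $j\le5r$. By the Sauer–Shelah lemma (Sauer 1972), the number of points is at most $\sum_{j\le5r}\binom Rj\le(32en/(5r))^{5r}\le T$. □

## 3 Recovery and independence bounds

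We first apply Lemma 2 greedily to obtain lossless codes. We then use it in a variational argument to obtain independent labels. The converse bounds come last.

### 3.1 Lossless compression

Lemma 2 requires small atoms, so the last few collisions need a separate argument.

**Lemma 4** *Given $N$ pairs, each consisting of two distinct labelsets, some projection sign separates at least $N^{2/3}/3$ of them.*

*Proof* Let the differences of the pairs span a space of dimension $D$. Choose $D$ coordinates on which restriction is injective on this space, and let $a$ be standard Gaussian on these coordinates and zero elsewhere. The two restricted vectors of each pair are distinct. If one is zero, the pair is separated with probability $1/2$. Otherwise their squared cosine is at most $1-1/D$, and the pair is separated with probability at least $1/(\pi\sqrt D)$. So some $a$ separates at least $N/(\pi\sqrt D)$ pairs.

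We can also separate at least $D/2$ pairs. Suppose that $j<D/2$ pairs have been chosen, that their endpoints span $W$, and that a linear functional on $W$ takes strictly opposite signs on each of them. Some pair $\{x,y\}$ has $d=y-x\notin W$. We extend the functional so that it strictly separates this pair too.

If $x\notin W+\operatorname{span}(d)$, the values at $x$ and $y$ can be prescribed freely. Otherwise $x=v+\alpha d$ and $y=v+(\alpha+1)d$ with $v\in W$. Here $v\ne0$, because distinct labelsets are not parallel. Perturb the functional so that its value $\omega$ at $v$ is nonzero. The map $(\omega,t)\mapsto(\omega+\alpha t,\omega+(\alpha+1)t)$ is invertible, so some $(\omega_0,t_0)$ with $\omega_0\ne0$ gives strictly opposite signs. Assign the value $t_0\omega/\omega_0$ to $d$.

Finally, $\max\{D/2,\,N/(\pi\sqrt D)\}\ge N^{2/3}/(2\pi^2)^{1/3}\ge N^{2/3}/3$. □

**Theorem 1** (Lossless compression) *Every family of $K$ labelsets has a lossless matrix with at most $CK^{1/3}$ columns.*

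*Proof* We add columns one at a time. The current columns partition the family into cells with equal codewords. Let $Q$ be the sum of the squared cell sizes, so that $K\le Q\le K^2$.

Suppose $Q\ge512K$. The cells of size at least $Q/(2K)\ge256$ contribute at least $Q/2$ to $Q$, and there are at most $n=2K^2/Q$ of them. Let the $\mu_i$ be uniform on these cells, with $p_i$ proportional to the squared sizes. By Lemma 2 and the first case of Lemma 3, some new column decreases $Q$ by at least $cQ^{4/3}K^{-2/3}$.

By convexity, this increases $Q^{-1/3}$ by at least $cK^{-2/3}/3$. Since $Q^{-1/3}\le K^{-1/3}$, we reach $Q<512K$ within $O(K^{1/3})$ steps.

The number $N$ of unseparated pairs is now below $256K$. Each application of Lemma 4 decreases $N^{1/3}$ by at least $1/9$, so $O(K^{1/3})$ more columns suffice. □

### 3.2 Balance and mutual independence

For independence we have only slightly more than $\log H$ columns, and the cells that are hard to split appear only near the end of a greedy procedure. We therefore optimize one distribution and draw all the columns from it.

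Let $\pi_A$ be the law of $\operatorname{sign}(yA)$ for $y\sim\mu$, and put

$$\chi^2(A)=2^m\sum_z\pi_A(z)^2-1 .$$

By Cauchy–Schwarz, the total variation distance from $\pi_A$ to the uniform distribution is at most $\frac12\sqrt{\chi^2(A)}$.

**Theorem 2** (Mutual independence) *Let $m\ge2$ and $r\ge1$ be integers, and let $\mu$ have min-entropy at least $H\ge60r\log m$. Then some $A\in\mathbb R^{k\times m}$ satisfies*

$$\chi^2(A)\le C\,\frac{2^m}{rm^3}. \tag{9}$$

*In particular, for $0<\varepsilon<1$, an $\varepsilon$-independent matrix with $m$ columns exists whenever $H\ge C2^m\log m/(\varepsilon^2m^3)$.*

*Proof* We have $r\mu(V)<\frac12\dim V$ for every nonzero $V$. This is immediate if $\dim V>2r$, and otherwise it follows from $\mu(V)\le2^{2r-H}$. By Lemma 1 and (2), $\mathcal P_{\mu,r}$ is nonempty. Put $\delta=1/(rm^3)$.

*Step 1: choice of the distribution.* Define

$$w(t)=\max\{1-4t,0\}\,(1+mt)^{-8},\qquad\psi(t)=\int_t^1w(s)\,ds.$$

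Let $\rho$ minimize $\mathbb E_\mu\psi(\rho)$ over $\mathcal P_{\mu,r}$, and set

$$F(u)=\Pr\nolimits_{x,y\sim\mu}(\rho(x,y)\le u),\qquad\Psi=\mathbb E_\mu\big[\mathbf 1[\rho\le1/4]\,(1+m\rho)^{-7}\big].$$

Differentiating along the segment from $\rho$ to any $\rho'\in\mathcal P_{\mu,r}$ gives

$$\mathbb E_\mu[w(\rho)\rho']\le\mathbb E_\mu[w(\rho)\rho]\le\Psi/m. \tag{10}$$

Since $\rho\le1/4$ means $\kappa\ge1/2$, we also have

$$F(1/4)\le4/r. \tag{11}$$

*Step 2: few pairs are close.* We claim that

$$F(u)\le\delta+C\,\Psi^{3/4}\delta^{1/4}(1+mu)^6\qquad\text{for }0\le u\le1/16. \tag{12}$$

Fix $u$, write $F=F(u)$, and assume $F>\delta$. Among the points not yet removed, take a heaviest closed $\rho$-ball of radius $u$ and remove it. Repeat as long as this ball has mass at least $F/2$. This gives at most $2/F$ disjoint groups $G_i$, of masses $b_i\ge F/2$ and diameter at most $2u$.

Consider the ordered pairs at distance at most $u$. Those that first lose an endpoint at step $i$ have mass at most $2b_i^2$, because $G_i$ was a heaviest ball. Those that never lose an endpoint have mass at most $F/2$. Hence

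$$\sum_ib_i^2\ge F/4. \tag{13}$$

We apply Lemma 2 with $\mu_i=\mu(\cdot\mid G_i)$, $p_i\propto b_i^2$, $n=4/F$ and $\ell=\sqrt r$. By (11) and $F>\delta$, we have $r\le n\le4rm^3$. Lemma 3 thus provides $T\le(72m^3)^{5r}$. The atoms of $\mu_i$ are at most $2rm^32^{-H}$. This is at most $1/(128T)$, because

$$\log\big(256\,rm^3(72m^3)^{5r}\big)\le60r\log m\le H .$$

By (5) and (13), some $\rho'\in\mathcal P_{\mu,r}$ satisfies

$$\sum_ib_i^2\,\mathbb E_{\mu_i}\rho'\ge c\,r^{1/3}F^{4/3}.$$

On $G_i\times G_i$ we have $\rho\le2u\le1/8$, and so $w(\rho)\ge2^{-9}(1+mu)^{-8}$. Now (10) yields

$$\Psi\ge c\,mr^{1/3}F^{4/3}(1+mu)^{-8}.$$

Since $mr^{1/3}=\delta^{-1/3}$, this proves (12).

*Step 3: summing over scales.* By Fubini's theorem,

$$\Psi=\int_0^\infty7m(1+mu)^{-8}F(\min\{u,1/4\})\,du.$$

Use (12) for $u\le1/16$ and (11) for $u>1/16$. This gives

$$\Psi\le\delta+7C\Psi^{3/4}\delta^{1/4}+\frac4r\Big(1+\frac m{16}\Big)^{-7}.$$

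The last term is at most $4\cdot16^3\delta$. Thus $\Psi/\delta\le C+C(\Psi/\delta)^{3/4}$, and so $\Psi\le C\delta$.

*Step 4: drawing the columns.* Draw the $m$ columns of $A$ independently from a distribution that realizes $\rho$. Two labelsets receive the same codeword with probability $(1-\rho)^m$. Hence

$$\mathbb E_A\chi^2(A)=\mathbb E_\mu(1+\kappa)^m-1.$$

The function

$$\frac{(1+\kappa)^m-1-m\kappa}{\kappa^2}=m(m-1)\int_0^1(1-t)(1+t\kappa)^{m-2}\,dt$$

is nondecreasing on $[-1,1]$, so it is at most $4(3/2)^m$ for $\kappa\le1/2$. For $\kappa>1/2$, we use $(1+\kappa)^m\le2^me^{-m\rho}\le C2^m(1+m\rho)^{-7}$. In both cases,

$$(1+\kappa)^m-1\le m\kappa+4(3/2)^m\kappa^2+C2^m\,\mathbf 1[\rho\le1/4]\,(1+m\rho)^{-7}.$$

Taking expectations gives

$$\mathbb E_A\chi^2(A)\le\frac{m+4(3/2)^m}{r}+C2^m\Psi\le C2^m\delta,$$

which proves (9). For the last assertion, take $r=\lceil C2^m/(\varepsilon^2m^3)\rceil$. The rounding costs only a constant factor, because $2^m/m^3$ is bounded away from zero. □

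### 3.3 Converse bounds

Both converses use random prototypes with a few labels flipped. We append a constant label 1 to every vector. This makes the vectors nonzero and turns projection signs into affine halfspaces on the other coordinates, so the bounds also hold when thresholds are allowed.

The next lemma is a standard symmetrization argument in the manner of Vapnik and Chervonenkis (1971).

**Lemma 5** *Let $(z_i,z_i')$, $1\le i\le n$, be independent and identically distributed pairs in $\{0,1\}^k$, with $n\ge k$. Suppose that every affine halfspace $f$ separates a pair with probability at most $\alpha$. Then*

$$\mathbb E\max_f\frac1n\sum_i\mathbf 1[f(z_i)\ne f(z_i')]\le2\alpha+\frac{3(k+1)}n\ln\frac{4en}{k+1}. \tag{14}$$

*Proof* Let $X_i(f)$ be the indicator in (14), and let $X_i'(f)$ be its counterpart for an independent sample. By Jensen's inequality, the left side is at most

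$$2\alpha+\frac1n\,\mathbb E\max_f\sum_i\big(X_i(f)-2X_i'(f)\big).$$

Fix both samples, and swap their $i$th pairs independently with probability $1/2$. This preserves their joint law. For $\lambda=\ln(3/2)$ we have $e^\lambda+e^{-2\lambda}<2$. So for each $f$, the expectation of $\exp(\lambda\sum_i(X_i-2X_i'))$ over the swaps is at most 1.

Affine halfspaces have VC dimension $k+1$, so they induce at most $G=(4en/(k+1))^{k+1}$ patterns on the $4n$ points. The expected maximum is therefore at most $(\ln G)/\lambda\le3\ln G$. □

**Theorem 3** (Converse for recovery) *For all integers $K,s\ge2$, there is a family of at most $K$ labelsets, each of cardinality at most $s$, on which every lossless matrix has at least*

$$c\,\min\big\{\sqrt s,\ (K/\log K)^{1/3}\big\}$$

*columns.*

*Proof* We may assume that $K$ is large. Put $n=\lfloor K/2\rfloor$ and $k=\min\{s-1,\lfloor(n/\log n)^{2/3}\rfloor\}$. Let the pairs $(z_i,z_i')$ be uniformly random edges of $\{0,1\}^k$.

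A halfspace cuts at most a fraction $k^{-1/2}$ of the edges (cf. O'Neil 1971). Indeed, it is increasing or decreasing in each coordinate, so its influences are the absolute values of its first-degree Fourier coefficients, and these sum to at most $\sqrt k$.

Since $(k/n)\log n\le k^{-1/2}$, Lemma 5 gives a list of $n$ edges of which every halfspace cuts at most a fraction $Ck^{-1/2}$. Take their endpoints, with the constant label appended. A lossless matrix must cut every edge in the list, so it has at least $\sqrt k/C$ columns. □

For independence we use a theorem of Peres (2004). Let $z$ be uniform on $\{0,1\}^k$, and let $\xi$ be independent of $z$, with independent Bernoulli($p$) coordinates, where $p\le1/2$. Then every affine halfspace $f$ satisfies

$$\Pr\big(f(z)\ne f(z\oplus\xi)\big)\le2\sqrt p. \tag{15}$$

**Theorem 4** (Converse for independence) *Let $0<\eta<1$, $m\ge2$ and $H\ge\log m$. There is a label distribution of min-entropy at least $H$ with the following property. For every $A$ with $m$ columns, some set of at most $C_\eta Hm^3$ codewords has $\pi_A$-probability at least $1-\eta$. The constant $C_\eta$ depends only on $\eta$.*

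*Proof* Put

$$p=\Big(\frac\eta{16m}\Big)^2,\qquad t=3+\Big\lceil\frac{H+1}{\log(1/p)}\Big\rceil,\qquad k=\lceil2t/p\rceil.$$

Then $k=O_\eta(Hm^2/\log m)$ and $pk\ge2t\ge8$. By Chebyshev's inequality, a Bernoulli($p$) vector has at least $t$ ones with probability at least $1/2$. Let $\xi$ be such a vector conditioned on this event. Its atoms are at most $2p^t\le2^{-H}$. By (15), each halfspace separates $(z,z\oplus\xi)$ with probability at most $\alpha=4\sqrt p=\eta/(4m)$.

Take $n=(k+1)\lceil C'_\eta m\log m\rceil=O_\eta(Hm^3)$, with $C'_\eta$ large enough that the right side of (14) is at most $\eta/m$. By Jensen's inequality, moving the expectation over the noise inside the maximum does not increase the left side. So there are fixed prototypes $z_1,\dots,z_n$ with

$$\frac1n\sum_i\Pr\nolimits_\xi\big(f(z_i)\ne f(z_i\oplus\xi)\big)\le\frac\eta m\qquad\text{for every affine halfspace }f.$$

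Let $\mu$ be the law of $(z_i\oplus\xi,1)$ with $i$ uniform. Its atoms are at most $2^{-H}$. By a union bound over the columns of $A$, a random labelset has the same codeword as its prototype with probability at least $1-\eta$. The prototypes have at most $n$ codewords. □

**Corollary 1** *Fix $0<\varepsilon<1$. Let $M(H)$ be the largest $m$ such that every label distribution of min-entropy at least $H$ has an $\varepsilon$-independent matrix with $m$ columns. As $H\to\infty$,*

$$-\log\log\log H-O_\varepsilon(1)\ \le\ M(H)-\log H-3\log\log H\ \le\ O_\varepsilon(1).$$

*Proof* For the lower bound, apply (9) with $r=\lfloor H/(60\log m)\rfloor$.

For the upper bound, apply Theorem 4 with $\eta=(1-\varepsilon)/2$ and $m=\lceil\log H+3\log\log H+b\rceil$. Every $\pi_A$ is at distance at least $1-\eta-C_\eta Hm^32^{-m}$ from uniform. This exceeds $\varepsilon$ if $b$ is a sufficiently large constant and $H$ is large. Larger values of $m$ are excluded too, since deleting columns preserves $\varepsilon$-independence. □

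## 4 Discussion

### 4.1 Contributions to multi-label learning

Theorem 2 gives a guarantee of balance and independence for one fixed matrix, with the randomness coming from the data. This is the setting in which the classifiers are trained. Corollary 1 shows that the number of labels covered by such a guarantee is only logarithmic in the entropy.

An average of pairwise correlations does not reveal this limit. Apply Lemma 1 to $(H/2)\mu$, which satisfies its hypothesis because $\mu(V)\le\min\{1,2^{\dim V-H}\}$. Draw any number of columns independently as in (1). By (2), any two distinct compressed labels $z_i,z_j$ satisfy

$$\mathbb E_A(\mathbb E_yz_i)^2=\mathbb E_\mu\kappa_B\le2/H,\qquad\mathbb E_A(\mathbb E_yz_iz_j)^2=\mathbb E_\mu\kappa_B^2\le2/H.$$

Thus most labels can be nearly balanced, and most pairs nearly independent, while the joint law is far from uniform.

### 4.2 Relationship with compressed sensing

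Combine Theorems 1 and 3 with the Gaussian bound of Sect. 1.2. For families of at most $K$ labelsets of cardinality at most $s$, the worst-case lossless length is $\min\{\sqrt s,K^{1/3}\}$, up to factors logarithmic in $K$. Up to the same factors, Gaussian projections are worst-case optimal below $s=K^{2/3}$, and fitting the matrix helps beyond that point. Our hard examples have large cardinality, so they do not conflict with good empirical recovery on very sparse label matrices.

### 4.3 Relationship with hyperplane equipartitions

In the example of Avis (1984), $m$ hyperplanes cut the moment curve in $\mathbb R^d$ into at most $dm+1$ arcs. For binary vectors, Theorems 2 and 4 replace $dm$ by $Hm^3$, up to a factor $\log m$ and provided $H\ge60\log m$. The extra factor $m^2$ comes from Case 1 of Lemma 2. Real vectors can form arbitrarily tight clusters in a fixed dimension, whereas binary vectors cannot.

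## 5 Conclusion

With the best projection matrix, $m$ compressed labels distinguish any $cm^3$ labelsets, and they fail on some family of $Cm^3\log m$ labelsets. The same cubic dependence fixes the number of balanced and independent labels that min-entropy $H$ guarantees at $\log H+(3+o(1))\log\log H$.

In both problems a factor $\log m$ remains between the construction and the converse. It enters through the uniform estimate in Lemma 5, and we do not know whether it can be removed. Our results concern the existence of the matrix. The cost of computing it and the difficulty of learning the resulting binary problems remain to be studied.
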